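# ONE POINTER, MANY ADDRESSES: ROPE ALIASING AS MEMORY IN PADDED HARD-ATTENTION POFORMERS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

PoFormer rotates attention queries by a recurrent pointer, and it is known to simulate P-RASP programs over ranges where RoPE does not alias. We show that aliasing lets one pointer do the work of many. We study one-layer PoFormers with hard attention, a finite-state controller and a single pointer head, on inputs preceded by filler tokens that are never rewritten. Given $H$ frequencies that satisfy a Diophantine condition, such a model follows any $H$-pointer shift program step for step, with blank padding polynomial in the input length and the horizon. Five frequencies of PoFormer's own schedule give an exact characterization: with computable weights, logarithmic-precision scores and polynomially many blanks, the model decides precisely the languages in deterministic logspace. A one-pointer shift program decides only regular languages. We also bound the cost, for almost every choice of frequencies. With two filler symbols, replacing $H$ pointers by one on inputs of length $n$ takes $n^{H+o(1)}$ cells, and the exponent is optimal. With blank filler, Binary Addition needs polynomially superlinear padding.

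## 1 INTRODUCTION

An algorithm that runs on long inputs must keep track of where it is reading. PoFormer (Anonymous, 2026) gives a looped Transformer explicit pointers for this purpose. A pointer head rotates its query by a stored position and then replaces that position by the one it attends to. The accompanying language, P-RASP, describes a finite controller that moves several pointers over a static memory. Theorem 4.4 of that paper simulates P-RASP programs over a finite horizon and a finite range of distinguishable positions.

This account suggests that the number of pointer heads is the basic resource. Copy is given one pointer, Binary Addition is given two, and slave heads extract further features at the location that their master addresses. Aliasing, in which distant positions receive nearly equal rotations, appears as a source of errors.

We show that one pointer can do much more. A position $p$ acts on attention only through its phases $\theta_1p,\theta_2p,\ldots$ modulo $2\pi$. In a long memory, some position has nearly the first phase of one input cell and nearly the second phase of another. A pointer resting there addresses both cells. Pointer attention can also move the two addresses independently, because its argmax searches for the next suitable alias. Blank tokens thus supply working memory, although nothing is ever written to them.

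Our results concern one-layer, hard-attention models with a finite-state controller. We make the following contributions:

- With $H$ Diophantine frequencies and $(nT)^{O(1)}$ blanks, one pointer head reproduces $T$ steps of any $H$-pointer shift program in $T$ steps. The weights depend on neither $n$ nor $T$.
- With five Diophantine frequencies, computable parameters and logarithmic-precision scores, $2^{O(s(n))}$ blanks give exactly $\mathrm{DSPACE}(s(n))$ for space-constructible $s(n)\ge\log n$. The frequencies of the PoFormer experiments qualify.
- For almost every choice of frequencies, we determine the optimal padding exponent for simulating $H$ pointers with two filler symbols. For the same frequencies, no one-pointer model adds $\ell$-bit integers with $\ell^{1+o(1)}$ blanks.

## 2 BACKGROUND

**Expressivity of RoPE** RoPE (Su et al., 2024) rotates each two-dimensional block of a query or key at its own frequency. Du et al. (2026) study its loss of resolution in long contexts, and Jerad et al. (2026) study the languages it recognizes at finite precision. Without recurrence and at fixed precision, an algebraic frequency suffices for some non-regular language but adds no regular one (arXiv:2612.47198). We determine the power obtained when a position is fed back into the rotation.

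**Padding and Recurrence** Filler tokens can add computational power (Pfau et al., 2024). Merrill & Sabharwal (2025) characterize padded, looped Transformers by threshold circuits, using the hidden states of the padding as workspace. Zhang (2026) and arXiv:2612.12433 study the limits of small recurrent states and frozen caches. In our model all blanks have the same key and value throughout the computation.

**Pointer Automata** A finite controller with one two-way head decides only regular languages (Shepherdson, 1959). Allowing any fixed number of heads gives logspace (Hartmanis, 1972). Counters can replace a work tape (Minsky, 1967; Fischer et al., 1968), and we use this simulation.

**Modular Codes** Storing several residues in one integer is the idea of the Chinese remainder theorem, of Kronecker's theorem, and of grid-cell codes (Fiete et al., 2008). Guo et al. (2026) use rotations with prime periods for copying. He & Wu (2026) combine a finite controller with modular clocks and a store of records. Here the phases are not separate registers, and the only update is an attention argmax.

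## 3 METHODOLOGY

### 3.1 One-Pointer PoFormers

An input is a word `<bos>` $x$ `<sep>` `<bot>` of total length $n$ over a finite alphabet. We pad it on the left to a memory $M$ of length $L$. The filler consists of copies of one blank symbol unless stated otherwise. Since RoPE is translation invariant, we number the cells $-(L-1),\ldots,0$, with `<bot>` at $0$.

Let $R_\delta$ rotate block $m$ of $\mathbb R^{2D}$ by the angle $\theta_m\delta$.

**Definition 3.1 (One-pointer PoFormer).** *The model has a finite state set $Q$, a pointer head $h=0$, and finitely many slave heads. Head $h$ has a query $q_h(s)$ for each state and a key $k_h(a)$ for each symbol. The pointer starts at $0$. In state $s$ with pointer $p$, head $h$ selects a cell $j$ according to the scores*
$$q_h(s)^\top R_{j-p}\,k_h(M_j).$$
*The pointer moves to the cell selected by head $0$. The state and the selected symbols determine the next state, at most one output token, and whether to halt.*

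This is a one-layer PoFormer with its inference-time pointer update and hard reads. With one-hot embeddings, the projections are the tables $q_h$ and $k_h$, and the feed-forward module performs the finite update.

In the *exact execution*, each head selects the leftmost maximizer. In an *$\eta$-execution*, it may select any cell whose score is within $\eta$ of the maximum. A model is *robustly* correct if, for some constant $\kappa$, all its $L^{-\kappa}$-executions are correct. Scores with $O(\log L)$ bits then suffice. Our constructions have $\kappa=2$. Our padding lower bounds assume only that the exact execution is correct.

### 3.2 Shift Programs

An *$H$-pointer shift program* is a finite-state P-RASP program that runs directly on the input word using read, update, emit and $\mathrm{p\_shift}$. Its pointers start at `<bot>` and stay inside the word. In each step, the state and the $H$ symbols read determine the offsets.

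A $\mathrm{p\_jump}$ to the unique cell satisfying a content predicate can be replaced by a scan of at most $2n$ shifts. We count steps after this replacement.

### 3.3 Conditions on the Frequencies

Write $\|z\|$ for the distance from $z$ to $2\pi\mathbb Z$, and $|k|$ for the maximum norm.

**Definition 3.2.** *Frequencies $\theta_1,\ldots,\theta_r$ are* Diophantine *with exponent $\tau\ge1$ if, for some $c>0$,*
$$\|k\cdot\theta\|\ge c|k|^{-\tau}\qquad\text{for all }k\in\mathbb Z^r\setminus\{0\}.$$
*A frequency vector is* typical *if, for every nonempty index set $J$ and every $\epsilon>0$, the frequencies in $J$ are Diophantine with exponent $|J|+\epsilon$ and, for some $c>0$,*
$$\max_{m\in J}\|\theta_mu\|\ge c|u|^{-1/|J|-\epsilon}\qquad\text{for all }u\in\mathbb Z\setminus\{0\}.\tag{1}$$

The PoFormer experiments use base $10^6$ and 128 rotary dimensions. We call the resulting frequencies $\theta_m=10^{-3(m-1)/32}$ the *standard schedule*.

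**Proposition 3.3.** *The first 32 frequencies of the standard schedule are Diophantine. Lebesgue-almost every frequency vector is typical.*

## 4 THE EXPRESSIVITY OF ONE POINTER

### 4.1 Virtual Addresses

We store an integer $v_m$ in block $m$ by keeping $\theta_mp$ close to $\theta_mv_m$. Two primitives move and read these *virtual addresses*.

**Proposition 4.1 (Independent shifts).** *Let $\theta_1,\ldots,\theta_r$ be Diophantine with exponent $\tau$. Let each state $s$ specify integer offsets $\Delta_1(s),\ldots,\Delta_r(s)$, and let $v_m(t)$ be the sum of the first $t$ offsets in block $m$. There is a pointer head with the following property. For every $\epsilon>0$ there is $C$ such that, if $0<\rho\le1$ and $L\ge C\rho^{-\tau-\epsilon}$, every $L^{-2}$-execution satisfies*
$$\|\theta_m(p_t-v_m(t))\|\le t\rho\qquad\text{for all }t\text{ and }m\le r.$$

**Proposition 4.2 (Remote read).** *Suppose $0<g\le1$ and $\|\theta_md\|\ge g$ for $0<d<n$. There is a slave head, using only block $m$, with the following property. If $\|\theta_m(p-v)\|\le g/4$ and $v+\Delta_m(s)$ is an input cell, that cell outscores every other cell by at least $g^2/10$.*

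### 4.2 Simulation and Characterization

**Theorem 4.3 (Step-for-step simulation).** *Let $\theta_1,\ldots,\theta_H$ be Diophantine. For every $H$-pointer shift program there are a constant $C$ and a one-pointer PoFormer with $H$ slave heads such that the following holds for all $n$ and $T$. On inputs of length $n$, padded with blanks to any length $L\ge(nT)^C$, the model robustly reproduces the first $T$ steps of the program in $T$ steps. If the frequencies are typical, $L\ge C_\epsilon(nT)^{H+\epsilon}$ suffices for every $\epsilon>0$.*

For example, one pointer performs Binary Addition in $O(n)$ steps. For typical frequencies it does so with $n^{4+o(1)}$ blanks.

Theorem 4.3 uses one frequency for each pointer. If slowdown is allowed, a fixed number of frequencies suffices for every space-bounded computation. We call a real parameter *computable* if its first $b$ bits can be computed in space $O(b)$.

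**Theorem 4.4 (Blanks are space).** *Suppose the frequencies are computable and five of them are Diophantine. Let $s(n)\ge\log n$ be space-constructible. The following are equivalent for a language $\mathcal A$:*

1. *$\mathcal A\in\mathrm{DSPACE}(s(n))$.*
2. *For some $C$, a one-pointer PoFormer with computable weights robustly decides $\mathcal A$ whenever the input is padded with blanks to a length $L\ge2^{Cs(n)}$.*

*One slave head suffices in (2).*

The main difficulty is testing a stored counter for zero. Nonzero values come arbitrarily close to phase zero, and blanks provide no landmarks. The model therefore stores a tolerance in one more phase and tightens it as the counters grow.

**Corollary 4.5.** *With the standard schedule, computable weights and polynomial blank padding, one-pointer PoFormers robustly decide exactly the languages in deterministic logspace.*

Blanks do not help a one-pointer shift program, even one allowed to walk over them. Its equivalent one-way automaton reaches some fixed state after infinitely many padding lengths, so the language it decides is regular. The simulation of shift programs by PoFormer therefore has no converse that preserves the number of pointers.

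Proposition 3.3 is proved in Appendix B, and the results of this section in Appendix C.

## 5 THE COST OF ONE POINTER

The padding in Theorem 4.3 grows with $T$ because rounding errors accumulate. A second filler symbol removes this dependence and gives the optimal exponent.

**Theorem 5.1 (Optimal padding).**

*(a) Let $\theta_1,\ldots,\theta_H$ be typical. Every $H$-pointer shift program has a one-pointer PoFormer with the following property. For all $\epsilon>0$, $n$ and $L\ge C_\epsilon n^{H+\epsilon}$, there is a filler word over two symbols on which the model robustly follows the program step for step, for all time and on all inputs of length $n$.*

*(b) There is an $H$-pointer shift program whose output no one-pointer PoFormer reproduces unless $L=\Omega(n^H)$. This holds for all frequencies and all filler words.*

Part (b) counts configurations, so it says nothing about tasks that take linear time. Regularity gives no lower bound either, by Corollary 4.5. Nevertheless, padding is necessary for the two-pointer task of the PoFormer paper. In Binary Addition the input is `<bos>` $x$ `+` $y$ `<sep>` `<bot>`, with $\ell$-bit operands, and the sum is emitted least significant bit first.

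**Theorem 5.2 (Addition needs superlinear padding).** *For every one-pointer PoFormer with typical frequencies there is $c>0$ such that the following holds for all large $N$. For all but $\sqrt N$ operand lengths $\ell\in[N,2N]$, and every blank padding with total length $L\le N^{1+c}$, the model fails on some pair of $\ell$-bit operands.*

The theorem allows any fixed number of frequencies and slave heads, and it includes unpadded inputs. The proof shows that the displacements available to the model have few distinct short sums. The memory can then be cut into two parts that the pointer rarely crosses between, but that separate many corresponding digits. Both theorems are proved in Appendix D.

## 6 CONCLUSION

Under hard attention and Diophantine frequencies, one PoFormer pointer can carry an address in each rotary block, provided the memory is long enough to contain the required aliases. With polynomial blank padding, this takes a finite controller with one pointer from regular languages to logspace. For typical frequencies and two filler symbols, each pointer head removed costs, in the worst case, a factor $n^{1+o(1)}$ in memory length.

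## REFERENCES

Anonymous. PoFormer: Recurrent pointer addressing for length generalization. arXiv:2612.19518, 2026.

arXiv:2612.12433. Expressivity gains and frozen-KV bottlenecks in looped Transformers.

arXiv:2612.47198. Rotary Transformers recognize no new regular languages.

B. Awerbuch. Complexity of network synchronization. *J. ACM*, 1985.

A. Broder. On the resemblance and containment of documents. *Compression and Complexity of Sequences*, 1997.

J. W. S. Cassels. *An Introduction to Diophantine Approximation*. Cambridge, 1957.

Y. Du et al. RoPE distinguishes neither positions nor tokens in long contexts, provably. arXiv:2605.15514, 2026.

I. Fiete, Y. Burak, and T. Brookings. What grid cells convey about rat location. *J. Neuroscience*, 2008.

P. Fischer, A. Meyer, and A. Rosenberg. Counter machines and counter languages. *Math. Systems Theory*, 1968.

A. Guo, T. Huang, C. Yang, and Z. Li. Copying under repetition: From prefix matching to position hashing. arXiv:2610.26722, 2026.

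J. Hartmanis. On non-determinancy in simple computing devices. *Acta Informatica*, 1972.

Y. He and S. Wu. How finite brains generalize without bound: Spatial memory as a universal computer. arXiv:2611.07920, 2026.

F. Hennie. One-tape, off-line Turing machine computations. *Information and Control*, 1965.

S. Jerad, A. Svete, J. Li, and R. Cotterell. Disentangling the expressivity of RoPE. arXiv:2608.11909, 2026.

K. Mahler. Zur Approximation der Exponentialfunktion und des Logarithmus, I, II. *J. reine angew. Math.* 166, 1932.

W. Merrill and A. Sabharwal. Exact expressive power of Transformers with padding. *NeurIPS*, 2025.

M. Minsky. *Computation: Finite and Infinite Machines*. Prentice-Hall, 1967.

J. Pfau, W. Merrill, and S. Bowman. Let's think dot by dot. *COLM*, 2024.

J. Shepherdson. The reduction of two-way automata to one-way automata. *IBM J. Res. Dev.*, 1959.

J. Su et al. RoFormer: Enhanced Transformer with rotary position embedding. *Neurocomputing*, 2024.

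A. Yao. Some complexity questions related to distributive computing. *STOC*, 1979.

H. Zhang. Chain-of-thought and compressed looped Transformers: A memory-budget separation. arXiv:2605.30757, 2026.

## A Discussion and Limitations

**Relation to real-valued controllers** A controller with $O(\log n)$ bits could store addresses itself. We keep it finite-state, as P-RASP does, so that all unbounded mutable memory lies in the pointer.

**Relation to pointer trajectories** The PoFormer paper interprets models through their attention maps. In Theorem 4.3 the physical pointer may jump among blanks while the slave heads make orderly scans. Its trajectory need not show where the model reads.

**Limitations** These are expressivity results, and we make no claim about training. The constructions use argmax pointers, since an average of aliases need not be an alias. For the standard schedule, the padding exponent comes from a transcendence measure and is far too large for practice. Theorems 5.1(a) and 5.2 are proved for typical frequencies, not for that schedule. Theorem 5.2 does not cover deeper models, whose keys depend on context. We do not determine the exact blank-padding exponent of addition, or the least number of frequencies in Theorem 4.4.

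## B Arithmetic of the Frequencies

*Proof of Proposition 3.3.* We use the following theorem of Mahler (1932). For each $d$ there are $c,\lambda>0$ such that $|P(\pi)|\ge cB^{-\lambda}$ for every nonzero integer polynomial $P$ of degree at most $d$ whose coefficients are at most $B$ in absolute value.

The polynomial $X^{32}-10$ is irreducible by Eisenstein's criterion. The exponents $3(m-1)$, for $1\le m\le32$, are distinct modulo 32. Hence $\theta_1,\ldots,\theta_{32}$ form a rational basis of $\mathbb Q(10^{1/32})$. Each $1000\,\theta_m$ is an algebraic integer.

Let $k\ne0$, and let $2\pi a$ be the multiple of $2\pi$ nearest to $k\cdot\theta$, so that $|a|=O(|k|)$. Taking the product over the 32 embeddings $\sigma$ of the field, set
$$P(X)=\prod_\sigma1000\,\bigl(\sigma(k\cdot\theta)-2aX\bigr).$$
This is an integer polynomial with nonzero constant term and coefficients $O(|k|^{32})$. One factor of $P(\pi)$ has modulus $1000\|k\cdot\theta\|$, and the others are $O(|k|)$. Thus $\|k\cdot\theta\|=\Omega(|k|^{-32\lambda-31})$.

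For the second claim, draw $\theta$ uniformly modulo $2\pi$. For nonzero $k\in\mathbb Z^J$, the event $\|k\cdot\theta_J\|<|k|^{-|J|-\epsilon}$ has probability $O(|k|^{-|J|-\epsilon})$. Inequality (1) with $c=1$ fails with probability $O(|u|^{-1-\epsilon|J|})$. Both series converge, so almost surely there are only finitely many exceptions. The left sides are almost surely nonzero, so the exceptions can be absorbed into $c$. Intersect over all $J$ and rational $\epsilon$. □

The next lemma is a classical quantitative form of Kronecker's theorem (see Cassels, 1957, Chapter V). We include a proof.

**Lemma B.1 (Aliases are dense).** *Let $\theta_1,\ldots,\theta_r$ be Diophantine with exponent $\tau$, and let $\epsilon>0$. There is $C$ such that, for all $z\in\mathbb R^r$ and $0<\rho\le1$, any $C\rho^{-\tau-\epsilon}$ consecutive integers include a $j$ with $\|\theta_mj-z_m\|\le\rho$ for all $m$.*

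*Proof.* Put $\delta=\epsilon/(\tau+1)$ and fix an integer $A>r(1+\delta)/\delta$. Rescaling a fixed smooth bump gives a function $f\ge0$ on the torus with mean 1, supported within $\rho$ of $z$, whose Fourier coefficients satisfy $|\hat f(k)|=O((1+\rho|k|)^{-A})$.

Let $b=\lceil\rho^{-\tau-\epsilon}\rceil$. Let $j$ be the first integer of the given interval plus a sum of $A$ independent uniform variables on $\{0,\ldots,b-1\}$. Summing a geometric series gives
$$|\mathbb E\,e^{ij\omega}|\le\bigl(\pi/(b\|\omega\|)\bigr)^A.$$

Expand $\mathbb E f(j\theta)$ in Fourier series. The zero term is 1. For $0<|k|\le\rho^{-1-\delta}$ we have $b\|k\cdot\theta\|\ge c\rho^{-\delta}$, so these terms total $O(\rho^{\delta A-r(1+\delta)})$. The remaining terms satisfy the same bound by the decay of $\hat f$. Hence $\mathbb Ef(j\theta)>0$ for small $\rho$, which gives the required $j$. Larger $\rho$ are covered by increasing $C$. □

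## C Constructive Expressivity Proofs

We repeatedly use
$$2\|z\|^2/\pi^2\le1-\cos z\le\|z\|^2/2.\tag{2}$$
In block $m$, the key $(1,0)$ and the query $(\cos\phi,\sin\phi)$ contribute the score $\cos(\theta_m(j-p)-\phi)$. Anonymous (2026, Lemma C.3) takes $\phi=\theta_m\Delta$ with the same offset in every block. We let the offsets differ.

### C.1 The Two Primitives

*Proof of Proposition 4.1.* Give every symbol the key $(1,0)$ in blocks $1,\ldots,r$ and zero elsewhere. Use the query angles $\theta_m\Delta_m(s)$. Cell $j$ then scores
$$\sum_{m=1}^r\cos\bigl(\theta_m(j-p-\Delta_m(s))\bigr).\tag{3}$$

Put $\rho'=\rho/(\pi\sqrt r)$. For large enough $C$, we have $L^{-2}\le\rho'^2$, and Lemma B.1 supplies a cell for which all $r$ angles in (3) have norm at most $\rho'$. That cell scores at least $r-r\rho'^2/2$. Any selected cell therefore scores at least $r-2r\rho'^2$. By (2), each of its angles has norm at most $\pi\sqrt r\rho'=\rho$. Summing these errors over $t$ steps proves the claim. □

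*Proof of Proposition 4.2.* In block $m$, give input symbols the key $(1,0)$ and filler symbols the key zero. Use the query angle $\theta_m\Delta_m(s)$. The angle at the target has norm at most $g/4$, and the angle at every other input cell has norm at least $3g/4$. Filler cells score $0<\cos(3g/4)$. The margin is therefore at least
$$\cos(g/4)-\cos(3g/4)=2\sin(g/2)\sin(g/4)\ge g^2/\pi^2.\qquad\square$$

### C.2 Proof of Theorem 4.3

The controller stores the program state and the $H$ symbols under the program's pointers, which are initially all `<bot>`. These determine the output, the next program state and the offsets. The head of Proposition 4.1 applies the offsets. In the same step, slave head $m$ reads cell $v_m+\Delta_m$ using Proposition 4.2. None of these weights depends on $n$, $T$ or $L$.

Define
$$g=\min\bigl(\{1\}\cup\{\|\theta_md\|:m\le H,\ 0<d<n\}\bigr)\tag{4}$$
and take $\rho=g/(4T)$. Suppose $L\ge C(T/g)^{\tau+\epsilon}$ for a large enough $C$. Then all phase errors in the first $T$ steps are at most $g/4$, and $L^{-2}<g^2/10$. By induction, every read is correct.

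In general $g=\Omega(n^{-\tau})$. For typical frequencies, $g=\Omega(n^{-1-\epsilon})$ and we may take $\tau=H+\epsilon$. Rescaling $\epsilon$ gives both bounds. □

### C.3 Proof of Theorem 4.4

**From (2) to (1).** Choose $L=2^{\Theta(s(n))}$ above the required threshold. Store the state and the pointer. For each head, enumerate the cells, compute their scores to error $L^{-\kappa}/2$, and keep the best. Argument reduction and Taylor series do this in space $O(\log L)$. The blanks need not be stored. The result is an $L^{-\kappa}$-execution, so it halts with the correct answer.

**Counters.** For the other direction, split the work tape at its head into two stacks and encode each as an integer. Pushing and popping become multiplication and division by a constant, performed by unit steps with a third counter (Minsky, 1967; Fischer et al., 1968). Thus $\mathcal A$ is decided by a finite controller with a two-way input head and three counters supporting increment, decrement and zero test. Its running time and counter values are at most some $A=2^{O(s(n))}$, with $A\ge n$.

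Number the five Diophantine frequencies $1,\ldots,5$. Using Proposition 4.1, store the input position in $v_1$ and the counters in $v_2,v_3,v_4$. The last address $v_5$ is set to 1 in the first step and never decreases. We call $\|\theta_5v_5\|$ the *tolerance*. It is always positive after that step.

**The slave head.** In block 1, use the keys of Proposition 4.2. A query supported on this block reads the input. In blocks 2–5, give `<bot>` the key $(1,0)$ and every other symbol the key zero.

For $m\in\{2,3,4\}$, consider the query equal to $(1,0)$ in block $m$, $(-1,0)$ in block 5, and zero elsewhere. It gives `<bot>` the score
$$\cos(\theta_mp)-\cos(\theta_5p)\tag{5}$$
and every other cell the score zero. Suppose for now that the phases are exact. Then `<bot>` has the largest score precisely when
$$\|\theta_mv_m\|<\|\theta_5v_5\|.\tag{6}$$

**Zero tests.** We maintain the following invariant between counter instructions: the tolerance is smaller than $\|\theta_ma\|$ for each counter $m$ and each positive value $a$ it has held. Under the invariant, (6) holds exactly when $v_m=0$.

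After incrementing counter $m$, the controller increments $v_5$ for as long as (6) holds. Since $v_m>0$, Lemma B.1 applied to $\theta_5$ shows that this loop ends within $O(\|\theta_mv_m\|^{-\tau-1})=A^{O(1)}$ steps. The two sides of (6) are never equal, by the Diophantine condition. So the tolerance ends below $\|\theta_mv_m\|$.

If the loop ran at all, then $\|\theta_mv_m\|$ was below the old tolerance, and the tolerance has decreased. In either case the invariant is preserved. The total number of steps $T$, and hence $v_5$, is at most $A^{O(1)}$.

**Rounding errors.** Put $\alpha=\theta_mv_m$ and $\beta=\theta_5v_5$. Since $v_5\ge1$, both $\alpha+\beta$ and $\alpha-\beta$ are nontrivial integer combinations of the frequencies, with coefficients at most $A^{O(1)}$. Hence every comparison in the run satisfies
$$|\cos\alpha-\cos\beta|\ge\frac2{\pi^2}\,\|\alpha+\beta\|\,\|\alpha-\beta\|\ge\mu,\qquad\mu=A^{-O(1)}.$$

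Let $g$ be as in (4) for block 1, and take $\rho=\min(\mu,g)/(8T)$. For all $L$ above a threshold $A^{O(1)}$, Proposition 4.1 keeps every phase error below $T\rho$, and $L^{-2}<\min(\mu/4,g^2/10)$. Score (5) is then within $\mu/4$ of its ideal value, and Proposition 4.2 applies to every read.

By induction, every $L^{-2}$-execution makes the same decisions as the ideal run. The weights are $0$, $\pm1$, $\cos\theta_m$ and $\pm\sin\theta_m$, all of which are computable. □

Corollary 4.5 follows from Proposition 3.3 with $s(n)=\log n$.

## D Proofs of the Padding Bounds

### D.1 Proof of Theorem 5.1

*(a)* Take $g$ from (4) and put $\rho=g/(10\sqrt H)$. For each tuple $v$ of $H$ input positions, choose one filler cell $j_v$ with $\|\theta_m(j_v-v_m)\|\le\rho$ for all $m$. For typical frequencies, Lemma B.1 provides these cells when $L\ge C_\epsilon n^{H+\epsilon}$. Distinct tuples get distinct cells because $2\rho<g$. Put the second filler symbol in the chosen cells, and call them *marked*.

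Use the model of Theorem 4.3, except that only the marked symbol has a nonzero key in the pointer head. We claim that all phase errors stay at most $\rho$. They are initially zero.

Suppose the claim holds and the program moves to the tuple $v'$. At $j_{v'}$, every angle in (3) has norm at most $2\rho$, so the score is at least $H-g^2/50$. At any other marked cell, some angle has norm at least $g-2\rho\ge g/2$, so by (2) the score is at most $H-g^2/20$. Unmarked cells score zero. Since $L^{-2}<g^2/50$, the pointer moves to $j_{v'}$. This proves the claim, and Proposition 4.2 makes all reads correct.

*(b)* Consider the program that runs $H$ nested scans over the content cells and emits one token for each tuple. It emits $(n-3)^H$ tokens and halts. A halting exact execution never repeats a pair $(s,p)$, and it emits at most one token per step. Hence $|Q|L\ge(n-3)^H$. □

### D.2 Proof of Theorem 5.2

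The argument combines ball growing (Awerbuch, 1985), minimum hashing (Broder, 1997) and crossing sequences (Hennie, 1965).

Call a triple of a state, a head and a symbol a *probe*, and let $k$ be the number of probes. Probe $i$ gives a cell holding its symbol at displacement $u$ the score
$$\sum_{m\in J_i}\lambda_{im}\cos(\theta_mu-\phi_{im}),\qquad\lambda_{im}>0,$$
for some set of blocks $J_i$. Put
$$c=\frac1{3k(4D+13)},\qquad K=\lceil N^c\rceil.$$
We apply typicality with a fixed $\epsilon<c/(4D)$ and take $N$ large.

For nonempty $J_i$, define $\rho_i=(K^2/N)^{1/|J_i|}$ and
$$U_i=\{u\in\mathbb Z:\ |u|\le KN,\ \ \|\theta_mu-\phi_{im}\|\le\rho_i\text{ for all }m\in J_i\}.$$
Let $U$ be the union of $\{0\}$ and all the sets $\pm U_i$. Write $rU$ for the set of sums of $r$ elements of $U$. These sets are symmetric and increasing in $r$. They do not depend on $\ell$ or $L$.

**Step 1: most moves lie in $U$.** Let $\ell\in[N,2N]$ and $L\le KN$. Restrict to operands where $x$ begins with $1\,0^{\lceil N/2\rceil}$ and $y$ begins with $0\,1^{\lceil N/2\rceil}$.

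Call the following cells *rare*: the four delimiters; the leftmost 0, 1 and blank; and all blanks if there are fewer than $N/K$ of them. There are at most $N/K+7$ rare cells. Their positions and contents do not depend on the remaining operand bits.

A symbol that occurs outside the rare cells fills a run of at least $N/K$ consecutive cells. Consider a probe $i$ for such a symbol, with $J_i$ nonempty, and any pointer $p$. By Lemma B.1, the run contains a cell whose angles all have norm $O((N/K)^{-1/(|J_i|+2\epsilon)})$. By (2), every cell holding that symbol with at least the same score satisfies the same bound, up to a constant depending on the $\lambda_{im}$. This bound is $o(\rho_i)$. So all best cells for the probe lie in $p+U_i$.

If $J_i$ is empty, the probe's leftmost best cell is rare. Thus every head selects a cell that is rare or lies in $p+U$. In particular, the contents of those cells determine the step.

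**Step 2: sums of moves grow slowly.** Let $r=2K^4$. Each element of $rU$ is a sum $\sum_iw_i$, where $w_i$ is a signed sum of at most $r$ elements of $U_i$. Then $|w_i|\le rKN$. Moreover, for some integer $e$ with $|e|\le r$,
$$\|\theta_mw_i-e\phi_{im}\|\le r\rho_i\qquad\text{for all }m\in J_i.$$

By (1), the phase vectors of distinct integers in $[-rKN,rKN]$ differ by at least $\sigma_i=(rK^2N)^{-1/|J_i|}$ in some coordinate of $J_i$. The number of possible $w_i$ is therefore at most
$$(2r+1)\left(1+\frac{2r\rho_i}{\sigma_i}\right)^{|J_i|}\le(2r+1)(3r)^D\,rK^4\le K^{4D+13}.$$
Multiplying over the probes gives
$$|(2K^4)U|\le K^{k(4D+13)}\le\sqrt N.\tag{7}$$

Discard the at most $\sqrt N$ lengths with $\ell+1\in(2K^4)U$. Fix any remaining $\ell$ and any padding with $L\le KN$.

There is an odd $t\le K^4$ such that
$$|(t+1)U|\le(1+K^{-3})\,|(t-1)U|.\tag{8}$$
Otherwise, multiplying the reverse inequalities would give $|(2K^4)U|\ge(1+K^{-3})^{K^4/2}\ge2^{K/2}$, contrary to (7).

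**Step 3: a cut that separates digits.** Give each integer an independent uniform priority in $[0,1]$ and an independent fair label, red or blue. Colour cell $p$ with the label of the least-priority element of $p+tU$. Call $p$ *interior* if all cells in $p+U$ have its colour.

For every $u\in U$,
$$p+(t-1)U\ \subseteq\ p+u+tU\ \subseteq\ p+(t+1)U.$$
If the least-priority element of the largest set lies in the smallest, then $p$ is interior. By (8), this fails with probability at most $K^{-3}$. The number $B$ of non-interior cells therefore satisfies $\mathbb EB\le N/K^2$.

The cells of $x_i$ and $y_i$ are $\ell+1$ apart, and $\ell+1\notin(2t)U$. Their colours are thus determined by disjoint sets, and they differ with probability $1/2$. At least $N/3$ digit indices were left unrestricted in Step 1. Let $I$ be the set of those indices whose two cells have different colours. Then
$$\mathbb E\bigl[\,|I|-KB\,\bigr]\ge N/6-N/K\ge N/7.$$
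Fix a colouring with $|I|-KB\ge N/7$. Since $|I|\le2N$, it satisfies $|I|\ge N/7$ and $B\le2N/K$.

**Step 4: a short protocol.** Suppose the model adds correctly at these lengths. Set $x_i=0$ and $y_i=1$ at the unrestricted indices outside $I$. For each $i\in I$, give the bit in the red cell to Alice and the bit in the blue cell to Bob.

Then $x+y=2^\ell-1$ exactly when their two strings are complementary. This is the equality problem on $|I|$ bits, and it needs at least $|I|\ge N/7$ bits of deterministic communication (Yao, 1979).

The players simulate the exact execution. Call a cell a *checkpoint* if it is rare or non-interior.

- At a checkpoint, each player announces, for every head, the position and symbol of the leftmost best cell of their own colour. Both then know the next configuration.
- At any other cell $p$, the player who owns its colour knows the contents of $p+U$ and of the rare cells. By Step 1, this player can perform the step alone, and the pointer either keeps its colour or reaches a rare cell. The player continues until the model reaches a checkpoint or halts, and then announces the configuration.

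With each configuration, the players also pass the number of tokens emitted and whether those tokens agree with the encoding of $2^\ell-1$. Every exchange takes $O(\log N)$ bits.

There are $O(N/K)$ checkpoints. A halting execution visits each at most $|Q|$ times. The protocol therefore uses $O(N\log N/K)=o(N)$ bits, a contradiction. □
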